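# Optimal Learning of Dynamic Systems from Short Nonequilibrium Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observable operator models (OOMs) describe all stochastic processes of finite rank, including hidden Markov models. Wu and Noé proved that their equilibrium dynamics can be estimated consistently from nonequilibrium data if a matrix of moments has sufficient rank. We determine how much data is needed when no such condition is imposed. For rank $m$ and $N$ trajectories of length $T\ge 2m-1$, the minimax error for the law of $n\ge T$ observations is of order $(n/T)^{2m-3/2}N^{-1/2}$. For the equilibrium law, with relaxation time $\tau$ and $T\le n\le T+\tau$, it is of order $(n/T)^{1/2}(1+\tau/T)^{2m-2}N^{-1/2}$. For fixed rank and alphabet, these rates, capped at one, are exact up to a factor $\sqrt{\log(NT)}$. Estimators of linear complexity attain the equilibrium rate without this factor in two settings, one of which allows continuous observations. The trajectories may be dependent and adaptively started, and the length $2m-1$ cannot be reduced.

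## 1 Introduction

Observable operator models [1], predictive state representations and reduced-rank hidden Markov models (HMMs) express the probability of an observation sequence as a product of matrices. This structure allows them to be learned by spectral methods from the statistics of short subsequences [2, 3].

In molecular simulation, the available trajectories often start far from equilibrium and end long before it is reached. Wu and Noé [4] showed that spectral learning survives this bias. Their main theorem states that the observable operators are estimated consistently, up to similarity, and they deduce that the equilibrium dynamics is too. The theorem assumes independent trajectories, ergodicity, and a rank condition on the limiting moment matrix. It gives no rate, so it does not tell us what is lost by using short trajectories.

Finite-sample bounds for spectral learning are available for independent samples [2], for single mixing trajectories [5], and for general stationary processes of finite rank [6]. They depend on the smallest nonzero singular value of a moment matrix. For metastable systems this value can tend to zero as the relaxation time grows, so it conceals the dependence we want to understand.

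In this paper we find that dependence, uniformly over all OOMs of dimension $m$. For fixed $m$ and a fixed alphabet, and up to logarithms, the following numbers of trajectories of length $T\ge2m-1$ are necessary and sufficient for a small total variation error $\Delta$.

| Target | Number of trajectories |
|---|---|
| Law of $n\ge T$ observations | $(n/T)^{4m-3}\Delta^{-2}$ |
| Equilibrium law of $n$ observations, $T\le n\le T+\tau$ | $(n/T)(1+\tau/T)^{4m-4}\Delta^{-2}$ |

The upper bounds need neither a rank condition nor independence, and the first needs no ergodicity. They rest on an inequality that compares two OOMs at a long horizon with the same two OOMs at a short one. The lower bounds hold already for reversible HMMs with binary outputs.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal O$ be the observation space, $\mathcal O^*$ the set of finite words, and $\emptyset$ the empty word. We identify a process with the function $P(w)$ giving the probability that it begins with $w$. For a function $f$ on $\mathcal O^*$ and processes $P,P'$, put

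$$\|f\|_k=\sum_{|w|=k}|f(w)|,\qquad h_T(P,P')^2=\sum_{|w|=T}\Big(\sqrt{P(w)}-\sqrt{P'(w)}\Big)^2 .$$

Thus $\|P-P'\|_n$ is twice the total variation distance at horizon $n$, and $h_T$ is the Hellinger distance at horizon $T$. For continuous observations, probabilities and sums are replaced by densities and integrals.

We write $|v|_1$ for the $\ell^1$ norm of a vector. Throughout, $m\ge2$. The positive constants $C_m,c_m$ depend only on $m$ and may change from line to line.

### 2.2 Observable operator models

An $m$-dimensional OOM consists of a row vector $\omega$, an integrable family of $m\times m$ matrices $\Xi(x)$, and a column vector $\sigma$, such that

$$P(w)=\omega\,\Xi(w)\,\sigma,\qquad \Xi(w)=\Xi(w_1)\cdots\Xi(w_{|w|}),$$

defines a stochastic process. In particular $\omega\sigma=1$. Given $\Xi$ and $\sigma$, we call such an $\omega$ *valid*. Valid vectors form a convex set, and conditioning on a history produces another valid vector. Models of smaller dimension are included by padding with zeros. We write $A=\sum_x\Xi(x)$.

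## 3 Learning of OOMs from short trajectories

### 3.1 Algorithms

The data are $N$ trajectories $x^1,\dots,x^N$ of length $T\ge2m-1$. In this subsection $\mathcal O$ has $J<\infty$ elements, and $\alpha\in(0,1)$ is a failure probability.

The first procedure is the usual spectral algorithm, with the rank selected at the noise level.

**Algorithm 1 (thresholded spectral learning).**

1. For words $u,z$ of length at most $m-1$, let $\hat H(u,z)$ and $\hat H_x(u,z)$ be the fractions of trajectories that begin with $uz$ and $uxz$, respectively.
2. Let $U\Sigma V^\top$ be the part of the singular value decomposition of $\hat H$ with singular values greater than $\varepsilon_0=2m\sqrt{2\log(2/\alpha)/N}$.
3. With $\mathbf e$ the coordinate vector of the empty word, return
$$\hat\omega=\mathbf e^\top U,\qquad \hat\Xi(x)=U^\top\hat H_xV\Sigma^{-1},\qquad\hat\sigma=U^\top\hat H\mathbf e .$$

The second procedure uses whole trajectories. It serves to establish the optimal rates, and we make no claim about its computational cost. By Lemma 3 in Appendix A.3, the processes generated by $m$-dimensional OOMs can be partitioned into finitely many cells $c$ such that each envelope

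$$Q_c(w)=\sup_{P\in c}P(w)+J^{-T}/N,\qquad w\in\mathcal O^T,$$

has total mass at most $1+2/N$.

**Algorithm 2 (likelihood selection).** Choose a cell maximizing $\prod_iQ_c(x^i)$, and return a fixed representative OOM of that cell.

For either algorithm we write $\hat P(w)=\hat\omega\hat\Xi(w)\hat\sigma$ and $\hat A=\sum_x\hat\Xi(x)$.

### 3.2 Theoretical analysis

We make one assumption on the data.

**Assumption 1.** There is a filtration $(\mathcal F_i)$ such that $x^i$ is $\mathcal F_i$-measurable and, given $\mathcal F_{i-1}$, is generated by the $m$-dimensional OOM $(\omega_i,\Xi,\sigma)$. Here $\omega_i$ is valid and $\mathcal F_{i-1}$-measurable.

This covers independent trajectories with arbitrary initial states, consecutive pieces of long trajectories, and restarts chosen in view of earlier data. Let $\bar P$ be the process with initial vector $\bar\omega=N^{-1}\sum_i\omega_i$. For independent trajectories with a common initial state, $\bar P$ is their common law.

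Our main tool is deterministic (see Appendix A.2 for the proof).

**Theorem 1.** *Let $P$ and $P'$ be generated by $m$-dimensional OOMs on an arbitrary observation space. For all $n\ge T\ge2m-1$,*

$$\|P-P'\|_n\le C_m\,(n/T)^{2m-3/2}\,h_T(P,P').$$

The case $h_T=0$ is the classical fact that words of length $2m-1$ determine a process of rank $m$ [7]. Theorem 1 makes this determination Lipschitz, with a constant independent of the models and of the observation space. It yields the following bound (Appendix A.3).

**Theorem 2.** *Suppose Assumption 1 holds and $T\ge 2m-1$, and put*

$$\varepsilon=\sqrt{\frac{J\log(JNT)+\log(1/\alpha)}{N}} .$$

*With probability at least $1-\alpha$, the output of Algorithm 2 satisfies*

$$\|\hat P-\bar P\|_n\le C_m\,(n/T)^{2m-3/2}\,\varepsilon\qquad\text{for all }n\ge T.$$

**Remark 1.** For bounded $T$ and independent, identically distributed trajectories, the logarithm can be removed. The empirical law has expected $\chi^2$ divergence, and hence expected squared Hellinger distance, at most $J^T/N$ from the truth. Choose an OOM minimizing the Hellinger distance to the empirical law within $N^{-1/2}$. Its expected distance from the truth is at most $3\sqrt{J^T/N}$, and Theorem 1 applies.

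## 4 Learning of equilibrium OOMs

We now suppose that an equilibrium exists and measure how slowly it is approached.

**Assumption 2.** We have $A\sigma=\sigma$, the eigenvalue $1$ of $A$ is algebraically simple, and all other eigenvalues have modulus at most $e^{-1/\tau}$.

Then $A^k\to\sigma\omega_{\rm eq}$ for a valid vector $\omega_{\rm eq}$, which defines the equilibrium process $P_{\rm eq}$. The hypotheses of [4] imply this convergence, as shown in the appendix of that paper. They therefore imply Assumption 2 for some finite $\tau$. None of our estimators uses the value of $\tau$.

### 4.1 Learning from discrete data

Wu and Noé choose an initial vector that is as nearly stationary as possible. Without their rank condition, that choice needs regularization. We search among linear combinations of time shifts and penalize the coefficients.

Given $\hat a_0,\dots,\hat a_{2m-2}$ in a normed space and $\lambda>0$, solve the convex problem

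$$\hat c\in\arg\min_{c_0+\dots+c_{m-1}=1}\ \Big\{\max_{0\le k<m}\Big\|\sum_{j=0}^{m-1}c_j(\hat a_{j+k}-\hat a_j)\Big\|+\lambda|c|_1\Big\}.\tag{1}$$

For a horizon $n$ and a lag $b$, take $\hat a_j(w)=\hat\omega\hat A^{jb}\hat\Xi(w)\hat\sigma$ on $\mathcal O^n$, with the norm $\|\cdot\|_n$. Then set

$$\hat\omega_{\rm eq}=\sum_j\hat c_j\,\hat\omega\hat A^{jb},\qquad \hat P_{\rm eq}(w)=\hat\omega_{\rm eq}\hat\Xi(w)\hat\sigma .$$

**Theorem 3.** *Under Assumptions 1 and 2, with $T\ge2m-1$, each of the following holds with probability at least $1-\alpha$.*

*(i) For $n\ge T$, Algorithm 2 followed by (1), with $b=n$ and $\lambda=(n/T)^{2m-3/2}\varepsilon$, gives*

$$\|\hat P_{\rm eq}-P_{\rm eq}\|_n\le C_m\sqrt{\frac nT}\,\Big(\frac{n+\tau}{T}\Big)^{2m-2}\varepsilon .$$

*(ii) For $n\ge1$, Algorithm 1 followed by (1), with $b=1$ and $\lambda=\varepsilon_0$, gives*

$$\|\hat P_{\rm eq}-P_{\rm eq}\|_n\le C^{\,n}(1+\tau)^{2m-2}\sqrt{\log(2/\alpha)/N},$$

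*where $C$ depends only on $m$ and $J$.*

The proof is in Appendix A.4. By Section 5, part (ii) is optimal in $\tau$ and $N$ when $n$ and $T$ are bounded. Its running time is linear in $N$.

**Remark 2.** Under a rank condition, Algorithm 1 also recovers the parameters, as in [4, Theorem 1], now with a rate. Suppose the matrix $H(u,z)=\bar P(uz)$ has $m$-th singular value $s\ge4\varepsilon_0$. On the event of part (ii), after a change of basis, $\hat\Xi(x)$ and $\hat\sigma$ are within $O(\varepsilon_0/s)$ of $\Xi(x)$ and $\sigma$. The implied constant depends only on $(\Xi,\sigma)$; see Appendix A.4.

### 4.2 Learning from continuous data

An individual equilibrium expectation can be estimated without bins or feature functions. Let $\mathcal O$ be arbitrary and let $g:\mathcal O^n\to[-1,1]$ be measurable, with $n\le T-2m+2$. Put

$$b=\Big\lfloor\frac{T-n}{2m-2}\Big\rfloor,\qquad \hat a_j=\frac1N\sum_{i=1}^Ng(x^i_{jb+1},\dots,x^i_{jb+n}).$$

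With $\lambda=N^{-1/2}$, problem (1) is a linear program of size $O(m)$. Let $\hat g=\sum_j\hat c_j\hat a_j$.

**Theorem 4.** *Under Assumptions 1 and 2,*

$$\mathbb E\,\big|\hat g-\mathbb E_{\rm eq}\,g\big|\le 36\,m\,(2+2\tau/b)^{2m-2}N^{-1/2}.$$

The proof is in Appendix A.4. When $T\ge4m-4$ and $n\le T/2$, the bound is at most $C_m(1+\tau/T)^{2m-2}N^{-1/2}$.

### 4.3 Comparison with related methods

Fanizza et al. [6], extending [2], learn the law of $n$ observations from $O(n^2)$ short samples when a singular value is bounded below. That is the better bound for well-conditioned systems. Our results give the exponent $4m-3$ for the whole class, and they also cover relaxation to equilibrium. Abraham, Gassiat and Naulet [8] obtain minimax rates near degeneracy for a different target, the parameters of a stationary two-state HMM.

Several ingredients come from earlier work.

- Problem (1) is a form of Shanks-type sequence extrapolation [9], with a penalty in the spirit of Scieur, d'Aspremont and Bach [10]. Autoregressive estimation of steady-state means from short transients appears in [11].
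- The analysis of Algorithm 2 is a martingale version of the bracketing argument for likelihoods [12].
- The case $j=1$ of Lemma 1 is an analogue, for sums over words, of a uniform bound on matrix products conjectured by Epperlein and Wirth [13, Conjecture L3]. A proof of that bound is presented by Colbrook and Stepaniants [14, Theorem 2.1], and we claim no novelty for this case.

The exponent in Theorem 1 comes from the case $j=2$ of Lemma 1, combined with a plane of signed measures whose norms grow only like $\sqrt n$.

## 5 Application to metastable chains

Consider $m$ wells on a line. A particle starts in the first well and jumps to each neighboring well with a small probability per step. A noisy binary signal indicates whether it is in the first well. The depth of the last well affects the equilibrium, but it influences the signal only after a round trip of $2m-2$ jumps. This example shows that our exponents cannot be improved (Appendix A.5).

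**Theorem 5.** *Let the data be $N$ independent trajectories of length $T$ from an $m$-state HMM with binary outputs and an irreducible reversible hidden chain. In (i) and (ii), let $T\ge2m-1$. There is a function $g:\mathcal O^n\to[-1,1]$ such that every estimator incurs the stated error with probability at least $1/4$ for some such HMM.*

*(i) For $n\ge T$, the error in estimating $\mathbb E\,g(x_1,\dots,x_n)$ is at least*

$$c_m\min\big\{1,\ (n/T)^{2m-3/2}N^{-1/2}\big\}.$$

*(ii) For $n\ge T/4$ and any $\tau>0$, among HMMs satisfying Assumption 2, the error in estimating $\mathbb E_{\rm eq}\,g$ is at least*

$$c_m\min\big\{1,\ (n/T)^{1/2}(1+\tau/T)^{2m-2}N^{-1/2}\big\}.$$

*(iii) If $T\le2m-2$, two such HMMs have the same data distribution and different equilibrium distributions of a single observation.*

Since $|g|\le1$, the lower bounds also hold for the loss $\|\cdot\|_n$. For bounded $T$, the restriction $n\ge T/4$ can be dropped at the cost of a constant depending on $T$, as noted in the proof.

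Part (i) matches Theorem 2, and part (ii) matches Theorem 3(i) for $T\le n\le T+\tau$, up to the logarithm. Part (ii) matches Theorem 4 up to a constant for $T\ge4m-4$ and $T/4\le n\le T/2$.

In this last setting, with $T\le\tau$, the total simulation time needed for a small error $\Delta$ is of order

$$NT\asymp\tau\,(\tau/T)^{4m-5}\Delta^{-2}.$$

The factor $(\tau/T)^{4m-5}$ is the worst-case cost of stopping the simulations before they relax.

## 6 Conclusion

We have replaced the consistency theorem for nonequilibrium learning of OOMs by finite-sample bounds that need no rank condition or independence. Their exponents in the horizon and the relaxation time are optimal, as is the required trajectory length.

We have not optimized the constants in $m$, which are large. The equilibrium bounds are not shown to be sharp for $n\ll T$ or $n\gg T+\tau$. It also remains open whether an efficient algorithm attains the rate of Theorem 2 for all $n$ and $T$.

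# Supplementary Information

## A Proofs

### A.1 Two growth lemmas

Here $\mathcal O$ is finite. For linear maps $S_x$ indexed by letters, write $S_w=S_{w_k}\cdots S_{w_1}$, where $k=|w|$.

**Lemma 1.** *Let $G$ and $L$ be norms on a real space of dimension $d$, let $\ell$ be a linear functional, and let $n,K,a\ge1$ with $n$ an integer. Suppose that, for all $v$,*

$$|\ell(v)|\le\min\{G(v),L(v)\},\qquad \sum_xG(S_xv)\le K\,G(v),\qquad\sum_xL(S_xv)\le(1+1/n)L(v).$$

*If $L\le aG$ on a subspace of dimension $j\ge1$, then for all $v$,*

$$\sum_{|w|=n}|\ell(S_wv)|\le e^2d^3a\,(2d^2Kn)^{d-j}\,G(v).$$

*Proof.* We construct a norm that is nearly contracted, as $L$ is, and that is not much larger than $G$.

**Part (1): coordinates.** For positive weights $u$, put $|v|_u=\sum_iu_i|v_i|$. By John's theorem, each norm is within a factor $\sqrt d$ of a Euclidean norm. Diagonalizing the two Euclidean norms simultaneously gives a basis $e_1,\dots,e_d$ and weights $s_1\ge\dots\ge s_d>0$ with

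$$d^{-1}|v|_1\le G(v)\le|v|_1,\qquad d^{-1}|v|_s\le L(v)\le|v|_s .\tag{2}$$

The given subspace meets $\operatorname{span}(e_1,\dots,e_{d-j+1})$ nontrivially. Hence $s_{d-j+1}\le da$.

**Part (2): new weights.** Put $R=2d^2Kn$ and $\tilde s_i=\max\{s_i,da\}$. Call $k$ a *cut* if $\tilde s_k>R\tilde s_{k+1}$. Define

$$\kappa_d=1,\qquad\kappa_k=\kappa_{k+1}\min\{1,R\tilde s_{k+1}/\tilde s_k\},\qquad t_i=\kappa_is_i .$$

The ratios $\kappa_k\tilde s_k/(\kappa_{k+1}\tilde s_{k+1})$ lie in $[1,R]$ and equal $R$ at cuts. Consequently both $s$ and $t$ are nonincreasing and drop by a factor of at least $R$ at each cut.

If $s_i\le da$, then $\kappa_i=1$ and $t_i=s_i$. Otherwise $t_i=\kappa_i\tilde s_i\ge da$. Therefore

$$t_i\ge\min\{1,s_i\}\ge|\ell(e_i)|,\qquad t_1\le da\,R^{d-j}.\tag{3}$$

**Part (3): triangular approximation.** Let $E_x$ retain those entries $(i,i')$ of $S_x$ for which $i'\le k<i$ for some cut $k$. Put $Y_x=S_x-E_x$. By (2), $\sum_x|S_xe_{i'}|_1\le dK$, so

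$$\sum_x|E_xv|_u\le\frac{dK}{R}|v|_u\qquad\text{for }u=s\text{ and }u=t.\tag{4}$$

In particular $\sum_xL(Y_xv)\le(1+\frac3{2n})L(v)$.

Let $L_k(v)$ be the $L$-distance from $v$ to $\operatorname{span}(e_1,\dots,e_k)$. If $k=0$ or $k$ is a cut, this subspace is invariant under every $Y_x$. Passing to the quotient gives $\sum_xL_k(Y_xv)\le(1+\frac3{2n})L_k(v)$. Also, by (2),

$$d^{-1}\sum_{i>k}s_i|v_i|\le L_k(v)\le\sum_{i>k}s_i|v_i| .$$

**Part (4): the new norm.** With $\kappa_0=0$, define

$$F=\sum_{k=0}^{d-1}(\kappa_{k+1}-\kappa_k)L_k .$$

The coefficients are nonnegative, and they vanish unless $k=0$ or $k$ is a cut. Thus

$$d^{-1}|v|_t\le F(v)\le|v|_t,\qquad\sum_xF(Y_xv)\le\Big(1+\frac3{2n}\Big)F(v).$$

Adding (4) with $u=t$ gives $\sum_xF(S_xv)\le(1+2/n)F(v)$. By (3), $|\ell|\le dF$. Hence

$$\sum_{|w|=n}|\ell(S_wv)|\le de^2F(v)\le d^2e^2t_1G(v),$$

and the bound on $t_1$ in (3) finishes the proof. ∎

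From now on, $S_x$ is the shift $(S_xf)(w)=f(xw)$. Then $(S_wf)(\emptyset)=f(w)$ and $\sum_x\|S_xf\|_k=\|f\|_{k+1}$.

**Lemma 2.** *Suppose the shifts $S_wf$ of a function $f$ span a space of dimension at most $d$, and $\sup_k\|f\|_k<\infty$. Then for $n\ge1$,*

$$\|f\|_n\le C_d\,n^{d-1}\max_{k<d}\|f\|_k,$$

*where $C_d$ depends only on $d$.*

*Proof.* Assume $f\ne0$. For $0<\rho<1$, the expression $F_\rho=\sum_k\rho^k\|\cdot\|_k$ is a norm on the span of the shifts, and $\sum_xF_\rho(S_xv)\le F_\rho(v)/\rho$.

Let $G=F_\rho$, and let $L$ be the smallest multiple of $F_{n/(n+1)}$ that dominates $G$. Then $L=G$ on some line. Lemma 1 with $j=a=1$ and $\ell(v)=v(\emptyset)$ gives

$$\|f\|_n\le B\,(n/\rho)^{d-1}F_\rho(f),\qquad B=e^2d^3(2d^2)^{d-1}.\tag{5}$$

Choose $\rho=1/(4Bd^{d-1})$. Since $(d+i)^{d-1}\le d^{d-1}e^i$, inequality (5) implies

$$\sum_{n\ge d}\rho^n\|f\|_n\le\frac{Bd^{d-1}\rho}{1-e\rho}F_\rho(f)\le\tfrac12F_\rho(f).$$

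Thus $F_\rho(f)\le2\sum_{k<d}\rho^k\|f\|_k$. Substituting this into (5) proves the lemma. ∎

### A.2 Proof of Theorem 1

Put $d=2m$ and $f=P-P'$. In Parts (1)–(3), assume that $\mathcal O$ is finite and $T=d-1$. Write $h=h_T(P,P')$.

**Part (1): a plane of slow growth.** Let $\mathcal V$ be the span of all shifts of $P$ and $P'$. Its dimension is at most $d$. Each $v\in\mathcal V$ is a linear combination of processes, so $\|v\|_k$ is bounded and nondecreasing in $k$.

Let $\mathcal C\subset\mathcal V$ be the convex hull of the conditional laws $S_uP/P(u)$ and $S_uP'/P'(u)$, over histories of positive probability. This set is closed under conditioning on a history. With $S=\sum_xS_x$, it contains

$$\nu=\frac1{2T}\sum_{t=0}^{T-1}S^t(P+P').$$

A letter with $\nu(x)=0$ has probability zero at the first $T\ge m$ times under both processes. By the Cayley–Hamilton theorem it has probability zero at all times, so we delete it. Define

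$$\delta(Q)^2=\sum_x\frac{(Q(x)-\nu(x))^2}{\nu(x)},\qquad\delta=\sup_{Q\in\mathcal C}\delta(Q)<\infty .$$

If $\delta=0$, both processes consist of independent letters with distribution $\nu(x)$, and $f=0$. Assume $\delta>0$.

For $Q\in\mathcal C$, every conditional law of the next letter has $\chi^2$ divergence, and hence relative entropy, at most $\delta^2$ from $(\nu(x))_x$. By the chain rule and Pinsker's inequality, $Q$ is within $\sqrt{2k}\,\delta$ in $\|\cdot\|_k$ of the corresponding independent process. The same holds for $\nu$, so

$$\|Q-\nu\|_k\le3\sqrt k\,\delta\qquad(Q\in\mathcal C).\tag{6}$$

Fix $Q\in\mathcal C$ with $\delta(Q)\ge\delta/2$, and put

$$\varphi(x)=\frac{Q(x)-\nu(x)}{\delta(Q)\,\nu(x)},\qquad v^\varphi(w)=\sum_xv(wx)\varphi(x).$$

Then $\sum_x\nu(x)\varphi(x)=0$, $\sum_x\nu(x)\varphi(x)^2=1$ and $\sum_xQ(x)\varphi(x)=\delta(Q)$.

With $\eta=n/(n+1)$, define norms on $\mathcal V$ by

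$$G(v)=\sum_{k\ge0}2^{-k}\big(\|v\|_k+\|v^\varphi\|_k\big),\qquad L(v)=(1-\eta)\sum_{k\ge0}\eta^k\|v\|_k .$$

They satisfy the hypotheses of Lemma 1 with $K=2$ and $\ell(v)=v(\emptyset)$.

Consider $v=\beta_1\nu+\beta_2(Q-\nu)$. The term $k=0$ gives $G(v)\ge|\beta_1|+|\beta_2|\delta/2$. The weights in $L$ form a probability distribution with mean $n$, so (6) and Jensen's inequality give $L(v)\le|\beta_1|+3\sqrt n\,|\beta_2|\delta$. Thus $L\le6\sqrt n\,G$ on a plane. Lemma 1 with $j=2$ yields

$$\|f\|_n\le C_m\,n^{d-3/2}\,G(f).\tag{7}$$

**Part (2): reduction to short words.** Lemma 2 applies to both $f$ and $f^\varphi$, so

$$G(f)\le C_m\max_{k\le T}\big(\|f\|_k+\|f^\varphi\|_k\big).\tag{8}$$

For any function $\psi$ on $\mathcal O^T$, the Cauchy–Schwarz inequality gives

$$\sum_{|w|=T}|f(w)\psi(w)|\le h\,\big(2\,\mathbb E_P\psi^2+2\,\mathbb E_{P'}\psi^2\big)^{1/2}.$$

By the definition of $\nu$, we have $\mathbb E_P\varphi(x_t)^2+\mathbb E_{P'}\varphi(x_t)^2\le2T$ for $t\le T$. Hence

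$$\|f\|_k\le2h\quad(k\le T),\qquad\|f^\varphi\|_k\le2\sqrt T\,h,\quad\|P^\varphi\|_k\le\sqrt{2T}\quad(k<T).\tag{9}$$

The only term of (8) left to bound is $\|f^\varphi\|_T$, which involves words of length $T+1$.

**Part (3): removing the last letter.** On the space $\mathcal V_0=\{v\in\mathcal V:v(\emptyset)=0\}$, which has dimension at most $d-1=T$ and contains $f$, define $R_xv=S_xv-v(x)P$. These maps preserve $\mathcal V_0$ and satisfy $\sum_x\|R_xv\|_i\le2\|v\|_{i+1}$. Therefore

$$\sum_{|w|=k}\|R_wf\|_1\le2^k\|f\|_{k+1}.\tag{10}$$

Put $r(w)=2^{-|w|}(R_wf)^\varphi(\emptyset)$. By (10), $\sup_k\|r\|_k<\infty$. The shifts of $r$ lie in a linear image of $\mathcal V_0$, so they span a space of dimension at most $T$.

Induction on $k=|w|$ gives

$$S_wf=R_wf+\sum_{t=1}^k(R_{w_{<t}}f)(w_t)\,S_{w_{>t}}P .$$

For $k\le T$, it follows from (9) and (10) that

$$\sum_{|w|=k}|f^\varphi(w)-2^kr(w)|\le\sum_{t=1}^k2^{t-1}\|f\|_t\,\|P^\varphi\|_{k-t}\le C_mh.\tag{11}$$

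By (9) and (11), $\|r\|_k\le C_mh$ for $k<T$. Lemma 2 in dimension $T$ extends this to $k=T$. Then (11) gives $\|f^\varphi\|_T\le C_mh$. Together with (7)–(9), this proves the theorem when $T=d-1$.

**Part (4): the general case.** For $T\ge d-1$, group the observations into blocks of length $b=\lfloor T/(d-1)\rfloor$. The block processes are $m$-dimensional OOMs on $\mathcal O^b$, and our constants do not depend on the alphabet. With $k=\lceil n/b\rceil\le2dn/T$,

$$\|f\|_n\le\|f\|_{kb}\le C_mk^{d-3/2}h_{(d-1)b}(P,P')\le C_m(n/T)^{d-3/2}h_T(P,P').$$

Finally, let $\mathcal O$ be arbitrary. A finite measurable partition of $\mathcal O$ turns both processes into $m$-dimensional OOMs on a finite alphabet, and it does not increase $h_T$. Finite unions of rectangles form an algebra generating the product $\sigma$-algebra. Hence $\|f\|_n$ is the supremum of its discretized versions, and the theorem follows. ∎

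### A.3 Proof of Theorem 2

**Lemma 3.** *The processes generated by $m$-dimensional OOMs on $J$ letters can be partitioned into $M$ cells, with $\log M\le C_mJ\log(JNT)$, such that every cell $c$ satisfies*

$$\sum_{|w|=T}\sup_{P\in c}P(w)\le1+1/N.$$

*Proof.* On the span of the shifts of $P$, the norm $F(v)=\lim_k\|v\|_k$ satisfies $\sum_xF(S_xv)=F(v)$. Choose coordinates with $m^{-1}|v|_1\le F(v)\le|v|_1$. In these coordinates $P(w)=\ell S_wp$, where $|p|_1\le m$ and the entries of $\ell$ have modulus at most $1$. In the operator norm induced by $\ell^1$,

$$\sum_{|u|=k}\|S_u\|\le\sum_i\sum_{|u|=k}|S_ue_i|_1\le m^2\qquad(k\ge0).$$

There are at most $Jm^2+2m$ parameters, all in $[-m,m]$. Group the processes by dimension and by the grid cube of side $\iota=1/(2m^6J(T+2)N)$ containing their parameters. This gives the stated bound on $M$.

Fix a representative of a cell. For any other member, each of the $T+2$ factors of $\ell S_wp$ differs from that of the representative by at most $m\iota$ in norm. Expand the product in these differences. A term with $r$ differences has at most $r+1$ runs of unchanged matrices. Its supremum over the cell, summed over $w$, is therefore at most $m\,(m^2)^{r+1}(Jm\iota)^r$. The terms with $r\ge1$ total at most

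$$m^3\big((1+Jm^3\iota)^{T+2}-1\big)\le1/N.\qquad∎$$

We now prove the theorem. For fixed cells $c,c'$, put $Z_i=\sqrt{Q_c(x^i)/Q_{c'}(x^i)}$. The product $\prod_iZ_i/\mathbb E[Z_i\mid\mathcal F_{i-1}]$ has mean one. Apply Markov's inequality, a union bound, and the arithmetic–geometric mean inequality. With probability at least $1-\alpha$, all pairs of cells satisfy

$$\prod_iZ_i\le\frac{M^2}\alpha\Big(\sum_{|w|=T}\bar P(w)\sqrt{Q_c(w)/Q_{c'}(w)}\Big)^N .$$

Take $c$ to be the selected cell and $c'$ the cell containing $\bar P$. The left side is at least $1$. Since $Q_{c'}\ge\bar P$, the sum on the right is at most

$$\sum_w\sqrt{\bar P(w)Q_c(w)}\le1+\frac1N-\frac12h_T(\bar P,Q_c)^2 .$$

It follows that $h_T(\bar P,Q_c)^2\le2(1+\log(M^2/\alpha))/N$. Also $h_T(Q_c,\hat P)^2\le\|Q_c-\hat P\|_T\le2/N$. Thus $h_T(\hat P,\bar P)\le C_m\varepsilon$, and Theorem 1 completes the proof. ∎

### A.4 Proofs of Theorems 3 and 4

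**Lemma 4.** *Under Assumption 2, let $a_j=\Lambda(\bar\omega A^{jb})$, where $\Lambda$ is a linear map into a normed space. Put $\eta=\max_{j\le2m-2}\|\hat a_j-a_j\|$. Any solution of (1) satisfies*

$$\Big\|\sum_j\hat c_j\hat a_j-\Lambda(\omega_{\rm eq})\Big\|\le(2+2\tau/b)^{2m-2}\,\frac{(\lambda+3\eta)^2}{\lambda}.$$

*Proof.* Let $\mu_2,\dots,\mu_m$ be the eigenvalues of $A$ other than $1$, and define the real polynomial

$$q(z)=\prod_{i=2}^m\frac{z-\mu_i^b}{1-\mu_i^b}=\sum_{j<m}q_jz^j .$$

Then $\sum_jq_j=1$. Since $(1-e^{-x})^{-1}\le1+1/x$, we have $|q|_1\le R:=(2+2\tau/b)^{m-1}$. The Cayley–Hamilton theorem on the invariant complement of $\sigma$ gives $q(A^b)=\sigma\omega_{\rm eq}$. Hence

$$\sum_jq_ja_{j+k}=\Lambda(\omega_{\rm eq})\qquad\text{for all }k\ge0.\tag{12}$$

Let $D$ be the value of the maximum in (1) at $\hat c$. Comparing $\hat c$ with $q$ and using (12),

$$D+\lambda|\hat c|_1\le(2\eta+\lambda)R .$$

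Put $y_k=\sum_j\hat c_ja_{j+k}$. Then $\|y_k-y_0\|\le D+2\eta|\hat c|_1$ for $k<m$, and $\sum_kq_ky_k=\Lambda(\omega_{\rm eq})$ by (12). Therefore

$$\|y_0-\Lambda(\omega_{\rm eq})\|\le R\,(D+2\eta|\hat c|_1).$$

The estimate differs from $y_0$ by at most $\eta|\hat c|_1$. The total error is thus at most

$$R\,(D+3\eta|\hat c|_1)\le R^2(1+3\eta/\lambda)(\lambda+2\eta),$$

which implies the claim. ∎

**Part (1): Theorem 4.** Take $\Lambda(v)=\int g(z)\,v\,\Xi(z)\sigma\,dz$. Each $\hat a_j-a_j$ is an average of $N$ martingale differences of variance at most $1$. Hence $\mathbb E\eta^2\le(2m-1)/N$, and

$$\mathbb E\,\frac{(\lambda+3\eta)^2}\lambda\le2\lambda+\frac{18\,\mathbb E\eta^2}\lambda\le36mN^{-1/2}.$$

Lemma 4 gives the result.

**Part (2): Theorem 3(i).** Take $\Lambda(v)=(v\,\Xi(w)\sigma)_{|w|=n}$. Summing over the first $jb$ letters gives

$$\|\hat a_j-a_j\|_n\le\|\hat P-\bar P\|_{jb+n}.\tag{13}$$

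With $b=n$, Theorem 2 implies $\eta\le C_m\lambda$. By Lemma 4, the error is at most $C_m(1+\tau/n)^{2m-2}(n/T)^{2m-3/2}\varepsilon$, which is the stated bound.

**Part (3): Theorem 3(ii).** In this part, norms without subscripts are Euclidean or spectral, and constants depend only on $m$ and $J$. Put $H(u,z)=\bar P(uz)$ and $H_x(u,z)=\bar P(uxz)$.

One trajectory contributes $2m^2$ ones to the array $(\hat H,(\hat H_x)_x)$ before averaging. The error in this array is therefore an average of martingale differences of Frobenius norm at most $2m$. Pinelis' inequality [15, Theorem 3.5] states that a sum of $N$ Hilbert-space martingale differences of norm at most $B$ exceeds $r$ in norm with probability at most $2e^{-r^2/(2NB^2)}$. So, with probability at least $1-\alpha$,

$$\|\hat H-H\|\le\varepsilon_0,\qquad\|\hat H_x-H_x\|\le\varepsilon_0\quad\text{for all }x.$$

For a vector $c$, Lemma 2 applied to $z\mapsto\sum_uc(u)\bar P(uz)$ gives $\|c^\top H_x\|\le C\|c^\top H\|$. It also applies, after reversing words, to $u\mapsto\sum_z\bar P(uz)c(z)$, because $\sum_{|u|=k}\bar P(uz)\le1$. This gives $\|H_xc\|\le C\|Hc\|$. Consequently there are matrices with

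$$H_x=B_xH=HD_x,\qquad\|B_x\|,\|D_x\|\le C .$$

The spans of $\{S_u\bar P:|u|\le k\}$ grow strictly until they stabilize, so words of length less than $m$ span all shifts of $\bar P$. The identity $(v(xz))_z=(v(z))_zD_x$ therefore holds for every shift $v$ of $\bar P$. It follows that

$$\bar P(w)=\mathbf e^\top HD_{w_1}\cdots D_{w_{|w|}}\mathbf e .$$

Since $\hat H_x=B_x\hat H+O(\varepsilon_0)$ and $\|\Sigma^{-1}\|\le1/\varepsilon_0$, we have $\|\hat\Xi(x)\|\le C$. Since $\|\hat H(I-VV^\top)\|\le\varepsilon_0$, we also have $\hat H_xVV^\top=H_x+O(\varepsilon_0)$. With $Z=U^\top H$, these facts give

$$\hat\Xi(x)Z=U^\top\hat H_xVV^\top+O(\varepsilon_0)=U^\top H_x+O(\varepsilon_0)=ZD_x+O(\varepsilon_0).\tag{14}$$

Likewise $\hat\sigma=Z\mathbf e+O(\varepsilon_0)$ and $\hat\omega Z=\mathbf e^\top H+O(\varepsilon_0)$. Moving $Z$ through the product one factor at a time yields

$$|\hat P(w)-\bar P(w)|\le C^{|w|+1}\varepsilon_0 .$$

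By (13) with $b=1$, we get $\eta\le C^n\varepsilon_0$ after enlarging $C$. Lemma 4 completes the proof.

**Part (4): Remark 2.** Write $H=XY$ and $H_x=X\Xi(x)Y$, where $X$ has rows $\bar\omega\Xi(u)$ and $Y$ has columns $\Xi(z)\sigma$. If $s\ge4\varepsilon_0$, exactly $m$ singular values are retained, and the smallest singular value of $U^\top H$ is at least $s-2\varepsilon_0\ge s/2$. Hence $W=U^\top X$ is invertible and $\|W^{-1}\|\le2\|Y\|/s$.

Multiply (14) on the left by $W^{-1}$ and on the right by the pseudoinverse of $Y$. This gives $W^{-1}\hat\Xi(x)W=\Xi(x)+O(\varepsilon_0/s)$. Since $Z\mathbf e=W\sigma$, we also have $W^{-1}\hat\sigma=\sigma+O(\varepsilon_0/s)$. ∎

### A.5 Proof of Theorem 5

**Part (1): the hidden chains.** Let $0<p\le1/4$ and $0\le\theta\le1$. We construct two chains $z^0$ and $z^\theta$ on $\{1,\dots,m\}$, both starting at $1$. At each step, draw independently one common instruction:

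- *up*, with probability $p$;
- *down*, with probability $p$;
- *extra*, with probability $\theta p$;
- *stay*, otherwise.

Both chains obey *up* and *down* unless blocked by an endpoint. The instruction *extra* moves $z^\theta$ from $m$ to $m-1$ and has no other effect. Thus $z_t^\theta\le z_t^0$ at all times.

The chain $z^\theta$ is irreducible and reversible, with stationary law $\pi_\theta\propto(1,\dots,1,(1+\theta)^{-1})$. Therefore

$$\pi_\theta(1)-\pi_0(1)=\frac\theta{m(m+(m-1)\theta)}\ge\frac\theta{2m^2}.\tag{15}$$

Its holding probabilities are at least $1/2$, so its eigenvalues are nonnegative. Its Dirichlet form satisfies

$$\pi_\theta(1)\,p\sum_{i<m}(\psi_{i+1}-\psi_i)^2\ge\frac p{m^2}(\max\psi-\min\psi)^2\ge\frac p{m^2}\operatorname{Var}_{\pi_\theta}\psi .$$

Hence Assumption 2 holds with $\tau=m^2/p$.

Put $y_t^\theta=1_{z_t^\theta\ne1}$. For $y^\theta$ and $y^0$ to differ, the instructions must contain, in this order, $m-1$ *ups*, one *extra*, and $m-2$ *downs*. The laws $\nu_\theta,\nu_0$ of these two sequences therefore satisfy

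$$\|\nu_\theta-\nu_0\|_T\le2\theta\binom{T-1}{2m-2}p^{2m-2}.\tag{16}$$

Conversely, if these are the only instructions other than *stay* before time $t$, then $y^\theta_t=0$ and $y_t^0=1$. Hence

$$\mathbb E(y_t^0-y_t^\theta)\ge\theta\binom{t-1}{2m-2}p^{2m-2}(1-3p)^{t}.\tag{17}$$

**Part (2): the observations.** Given the hidden path, let the $x_t\in\{-1,1\}$ be independent with means $\gamma y_t^\theta$, where $\gamma=1/(4\sqrt n)$. Call the resulting process $P_\theta$. If $T\le2m-2$, the right side of (16) vanishes. Together with (15), this proves (iii).

Now suppose $n\ge T/4$ and $Tp\le1/2$. Let $K_y$ be the law of the first $T$ observations given $y$, and let $K_0$ be the uniform law. Then

$$\|K_y/K_0-1\|^2_{L^2(K_0)}\le(1+\gamma^2)^T-1\le\frac T{8n},\qquad P_0\ge(1-p)^{T-1}K_0\ge\tfrac12K_0 .$$

Since $P_\theta-P_0=\sum_y(\nu_\theta-\nu_0)(y)(K_y-K_0)$ on $\mathcal O^T$, Minkowski's inequality and (16) give

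$$\chi^2(P_\theta\,\|\,P_0)\le\theta^2\,\frac Tn\,(Tp)^{4m-4}.$$

Choose

$$\theta=\min\Big\{1,\ \sqrt{\frac n{2NT}}\,(Tp)^{-(2m-2)}\Big\}.\tag{18}$$

The two laws of the full data then have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. By Le Cam's two-point argument, any estimator of a real functional errs by at least half the difference of its two values, with probability at least $1/4$ under one of the two models.

**Part (3): the observable.** Let $\beta=n^{-1/2}$ and $g(x_1,\dots,x_n)=\sin(\beta\sum_tx_t)$. For independent signs with means $\gamma y_t$, where $y\in[0,1]^n$, its expectation is

$$\Gamma(y)=\operatorname{Im}\prod_{t=1}^n(\cos\beta+\mathrm i\,\gamma y_t\sin\beta).$$

With one factor omitted, the product has modulus at least $\cos^n\beta\ge1/2$ and argument in $[0,n\gamma\tan\beta]\subset[0,0.4]$. Its real part is therefore at least $0.45$. Since $\sin\beta\ge0.8\beta$, every partial derivative of $\Gamma$ is at least $1/(16n)$. Thus

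$$\Gamma(y)-\Gamma(y')\ge\frac1{16n}\sum_t(y_t-y'_t)\qquad\text{whenever }y\ge y'.\tag{19}$$

**Part (4): proof of (i).** Take $p=1/(4n)$, so that $(1-3p)^n\ge1/4$. By (17), (19) and $n\ge2m-1$,

$$\mathbb E_0\,g-\mathbb E_\theta\,g\ge\frac\theta{64n}\binom n{2m-1}(4n)^{-(2m-2)}\ge c_m\theta .$$

Substituting (18) proves (i).

**Part (5): proof of (ii).** If $\tau\ge2m^2T$, take $p=m^2/\tau$. Apply (19) to the coupled paths on a window starting at time $t$, and let $t\to\infty$. By (15), the equilibrium expectations of $g$ differ by at least $\theta/(32m^2)$. Substituting (18) gives the claim.

If $\tau<2m^2T$, compare independent signs of mean $0$ with independent signs of mean $\theta\gamma$, where $\theta=\min\{1,\sqrt{n/(NT)}\}$. Both are HMMs of the required kind, with a uniform transition matrix, and they satisfy Assumption 2 for every $\tau$. The relative entropy of the data is at most $NT\theta^2\gamma^2\le1/16$. By (19), the expectations of $g$ differ by at least $\theta/16$. Since $1+\tau/T\le1+2m^2$ in this case, the claim follows again.

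The condition $n\ge T/4$ was used only to bound $(1+\gamma^2)^T-1$. For every $n\ge1$, this quantity is at most $2^T\gamma^2$. Decreasing $\theta$ by a factor depending on $T$ therefore gives (ii) for all $n$, with a constant depending on $m$ and $T$. ∎
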